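# Undecidability of Finite Implication for Unary Functional and Inclusion Dependencies with One Key and One Independence Atom

Claude

*Autonomous unpublished manuscript*

**Abstract.** Finite implication is decidable in polynomial time for functional and unary inclusion dependencies (Cosmadakis, Kanellakis and Vardi). The same holds for unary functional dependencies, unary inclusion dependencies and independence atoms (Hannula, Kontinen and Link). We show that each of these classes becomes undecidable when one suitable dependency from the other is admitted. In fact, finite implication for unary functional and unary inclusion dependencies is undecidable in the presence of one four-attribute key and one unary independence atom. It is also undecidable in the presence of one binary functional dependency and three unary independence atoms. For these fixed additional premises, unrestricted implication of unary functional dependencies remains decidable in polynomial time. We further show that finite implication for functional dependencies and independence atoms is undecidable on inputs that meet the known criterion for non-interaction in the unrestricted case.

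## 1. Introduction

Data dependencies describe which states of a database are admissible. To use them in schema design or query processing, one must be able to decide whether a set $\Sigma$ of dependencies implies a further dependency $\sigma$. Since stored relations are finite, the question of practical interest is *finite* implication. *Unrestricted* implication also takes infinite relations into account.

For functional dependencies (FDs) and inclusion dependencies together, both problems are undecidable [2, 13]. Two tractable classes are known in which the inclusion dependencies are unary (UINDs). Cosmadakis, Kanellakis and Vardi [3] allow arbitrary FDs. Hannula, Kontinen and Link [7] allow only unary FDs (UFDs), but add arbitrary independence atoms (IAs). An IA $Y\perp Z$ says that every $Y$-value of a relation occurs together with every $Z$-value. In both classes, the effect of finiteness is captured by the same cycle rules, which compare the numbers of values in different columns.

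One may therefore hope that the two results can be combined, at least when a schema has only a few composite keys or only a few IAs. We show that this fails already for one of each. Our starting point is a remark in [7] that UFDs and IAs give multiplicative lower bounds on column sizes. In that class the bounds are harmless, because nothing bounds a column from above by a product. A single composite key supplies such an upper bound, and UINDs distribute it over the schema.

**Table 1.** Implication of a UFD by UFDs, UINDs and additional premises. The fixed sets $\Delta_k$ are defined in Section 4.

| additional premises | unrestricted implication | finite implication |
|---|---|---|
| any FDs | polynomial time [3] | polynomial time [3] |
| any IAs | polynomial time [7] | polynomial time [7] |
| $\Delta_4$: one 4-ary FD (or key), one unary IA | polynomial time | **undecidable** |
| $\Delta_3$: one ternary FD, two unary IAs | polynomial time | **undecidable** |
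| $\Delta_2$: one binary FD, three unary IAs | polynomial time | **undecidable** |

Our contributions are as follows.

1. We prove the last three rows of Table 1 (Theorems 8 and 15). Consequently, for premises consisting of UFDs, UINDs, at most $p$ further FDs and at most $q$ IAs, finite implication of UFDs and UINDs is decidable exactly when $p=0$ or $q=0$.
2. We show that both tractable classes are maximal in the following sense (Theorem 12). Adding any fixed set of FDs to the class of [7] makes finite implication undecidable, unless the set is equivalent to UFDs. Adding any fixed set of IAs to the class of [3] does the same, unless the set only says that certain columns are constant.
3. It is shown in [7] that FDs and IAs without *splits* do not interact over unrestricted relations, although they may interact over finite ones. We prove that finite implication for such inputs is undecidable, even for unary IAs and FDs with at most two attributes on the left (Theorem 13).

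The closest earlier lower bounds concern conditional independence. Herrmann [8] proved undecidability for embedded multivalued dependencies. Li [11] and Kühne and Yashfe [10] did so for probabilistic conditional independence, and Li [12] showed that FDs and two mutual independence statements of unbounded length suffice. From this line of work we take the reduction from a word problem and the representation of a map $f$ by a column $x+f(y)$. We also take the composition of maps by collinear triples, which goes back to von Staudt and underlies Dowling geometries [4]. The counting arguments descend from [1, 3, 6]. Undecidable finite implication alongside decidable unrestricted implication is known elsewhere, for example for a description logic with path FDs [14].

The reductions in [8, 10, 11, 12] state non-unary premises for every step of the computation. We have only two such premises in total. The main task is to find a configuration in which all the other FDs and IAs that are needed follow from these two by counting.

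**Organization.** Section 2 illustrates the counting argument, and Section 3 fixes notation. Section 4 contains the main reduction. Section 5 treats arbitrary fixed sets of dependencies, Section 6 the non-interaction criterion, and Section 7 the upper bounds. Section 8 lists the remaining cases.

## 2. A Motivating Showcase

Consider a railway table with attributes *source*, *target*, *route*, *entry*, *exit*, *ticket* and *fare*. Assume the FD $\textit{source}\ \textit{target}\to\textit{route}$ and the IA $\textit{entry}\perp\textit{exit}$. All other constraints are unary. The ticket code determines each of *entry*, *exit* and *fare*, and

$$\textit{source}\subseteq\textit{entry},\qquad \textit{target}\subseteq\textit{exit},\qquad \textit{ticket}\subseteq\textit{route}.$$

Writing $\#$ for the number of distinct values in a finite table, we obtain

$$
\begin{aligned}
\#\textit{entry}\cdot\#\textit{exit}&=\#(\textit{entry}\ \textit{exit})\le\#\textit{ticket}\le\#\textit{route}\\
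&\le\#(\textit{source}\ \textit{target})\le\#\textit{source}\cdot\#\textit{target}\le\#\textit{entry}\cdot\#\textit{exit}.
\end{aligned}
$$

Equality must hold throughout. Hence the table satisfies a new IA, $\textit{source}\perp\textit{target}$, and a new binary FD, $\textit{entry}\ \textit{exit}\to\textit{fare}$. In our reduction, derived IAs yield further binary FDs, these yield further IAs, and the process continues for as long as the input requires.

## 3. Preliminaries

We work with a single relation schema $R$, a finite set of attributes that is part of the input. A relation $r$ over $R$ is a non-empty set of tuples with values in a common infinite domain. For a set or sequence $Y$ of attributes, $t(Y)$ and $r(Y)$ denote projections. The relation $r$ satisfies

- the FD $Y\to Z$ if tuples that agree on $Y$ also agree on $Z$;
- the UIND $C\subseteq C'$ if $r(C)\subseteq r(C')$;
- the IA $Y\perp Z$ if for all $t,t'\in r$ some tuple of $r$ agrees with $t$ on $Y$ and with $t'$ on $Z$.

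A *key* is an FD $Y\to R$. An FD $Y\to C$ with $|Y|=k$ is *$k$-ary*. As in [7], a UFD has the form $C\to C'$ or $\emptyset\to C'$. An IA is *unary* (a UIA) if both sides are single attributes. We write $\models$ and $\models_{\rm fin}$ for unrestricted and finite implication, and $Y^+$ for the closure of $Y$ under a given set of FDs.

For a finite relation $r$, put $\#Y=|r(Y)|$. The following facts are immediate, and we use them without further mention.

- $Y\to Z$ holds iff $\#(YZ)=\#Y$. In that case $\#Z\le\#Y$.
- $\#(YZ)\le\#Y\cdot\#Z$, with equality iff $Y\perp Z$ holds.
- If $Y\perp Z$, $Y\to Y'$ and $Z\to Z'$ hold, then so does $Y'\perp Z'$.

An instance $I$ of the *word problem for finite semigroups* consists of letters $s_1,\dots,s_m$ and non-empty words $u_0,v_0,\dots,u_z,v_z$ over them. It is *valid* if every interpretation of the letters in a finite semigroup that satisfies $u_e=v_e$ for $e=1,\dots,z$ also satisfies $u_0=v_0$.

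**Theorem 1** (Gurevich [5]). *It is undecidable whether a given instance is valid.*

This is the only external result on which our lower bounds depend.

## 4. One Functional Dependency and Few Independence Atoms

We consider the following three fixed sets:

$$
\begin{aligned}
\Delta_4&=\{X_0X_1X_2X_3\to K_4,\ \ A\perp B\},\\
\Delta_3&=\{X_0X_1X_2\to K_3,\ \ A\perp B,\ \ K_3\perp X_3\},\\
\Delta_2&=\{X_0X_1\to K_2,\ \ A\perp B,\ \ K_2\perp X_2,\ \ K_3\perp X_3\}.
\end{aligned}
$$

The same reduction works for all three.

### 4.1 Encoding with two maps

Our counterexamples have room for three linear maps whose sum is zero, so only two of them can be chosen. We therefore first encode the generators by two letters. Let $\kappa$ be the homomorphism into words over $\{\mathtt1,\mathtt2\}$ given by

$$\kappa(s_q)=\mathtt2\,\mathtt1\,\mathtt2^{q}\,\mathtt1\,\mathtt2^{m+1}\qquad(q=1,\dots,m).$$

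We identify the letters $\mathtt1,\mathtt2,\mathtt3$ with the indices $1,2,3$. Given maps $\lambda_j$ of a set to itself and a word $w=j_1\dots j_h$, we write $\lambda_w=\lambda_{j_1}\circ\dots\circ\lambda_{j_h}$. The empty word $\varepsilon$ gives the identity.

**Lemma 2.** *If $I$ is not valid, then there are a finite vector space $V$ over $\mathbb F_2$ and linear maps $\lambda_1,\lambda_2:V\to V$ such that*

$$\lambda_1\lambda_1=0,\qquad \lambda_{\kappa(u_e)}=\lambda_{\kappa(v_e)}\ \ (1\le e\le z),\qquad \lambda_{\kappa(u_0)}\ne\lambda_{\kappa(v_0)}.$$

*Proof.* Take a finite semigroup refuting $I$ and adjoin an identity. Let $V_0$ be the $\mathbb F_2$-space with this monoid as a basis, and let $\mu_q$ be the linear map given by left multiplication by $s_q$. Two words have the same value in the semigroup iff the corresponding products of the $\mu_q$ are equal.

Let $V$ be the direct sum of $m+3$ copies of $V_0$, called layers $0,\dots,m+2$. The map $\lambda_2$ moves each layer identically to the next one and annihilates the last. The map $\lambda_1$ sends layer $q$ to layer $0$ by $\mu_q$ for $1\le q\le m$, sends layer $m+2$ identically to layer $0$, and annihilates layers $0$ and $m+1$. Thus $\lambda_1\lambda_1=0$.

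Now $\lambda_1\lambda_2^{m+1}$ moves layer $1$ identically to layer $0$ and annihilates all other layers. Moreover, $\lambda_2\lambda_1\lambda_2^q$ sends layer $0$ to layer $1$ by $\mu_q$. Hence $\lambda_{\kappa(s_q)}$ acts as $\mu_q$ on layer $1$ and as zero on the other layers. The claim follows. ∎

### 4.2 The reduction

Given $I$, let $J$ consist of the pairs $(1,\mathtt2)$ and $(1,\mathtt3)$, and of all pairs $(3,w)$ where $w$ is a non-empty suffix of some $\kappa(u_e)$ or $\kappa(v_e)$, $0\le e\le z$. If $(i,w)\in J$, then the letter $i$ does not occur in $w$.

The attributes of the schema $R$ are divided into four *levels*.

- **Level 1** contains $X_0,X_1,X_2,X_3,A,E$, the attributes $D_i,F_i,G_i$ for $i=1,2,3$, and $P_{i,w},Q_{i,w}$ for $(i,w)\in J$. We call these attributes *points*. We also write $P_{i,\varepsilon}$ for $F_i$.
- **Level 2** contains $K_2$, $N$, and one attribute for each triple in Table 2. We call an attribute $[P,Q,S]$ a *line*, and $P,Q,S$ its points.
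- **Level 3** contains $K_3$, $B$ and $M$.
- **Level 4** contains $K_4$.

**Table 2.** The lines.

| lines | range |
|---|---|
| $[X_j,X_l,G_i]$ | $\{i,j,l\}=\{1,2,3\}$, $j<l$ |
| $[X_1,G_1,E]$, $[X_0,E,A]$ | |
| $[A,G_i,F_i]$, $[X_0,X_i,F_i]$, $[X_0,X_i,D_i]$ | $i=1,2,3$ |
| $[P_{i,w},D_j,Q_{i,jw}]$, $[X_i,X_j,Q_{i,jw}]$ | $(i,jw)\in J$, $j$ a letter |
| $[Q_{i,jw},F_j,P_{i,jw}]$, $[X_i,X_0,P_{i,jw}]$ | $(i,jw)\in J$, $j$ a letter |

The set $\Sigma_I$ consists of the following UINDs and UFDs. A list on the right of an arrow stands for one UFD per attribute.

- **(S1)** $C\subseteq C'$ for all attributes $C,C'$ of the same level.
- **(S2)** $[P,Q,S]\to P,Q,S$ for every line, and $K_j\to X_0,\dots,X_{j-1}$ for $j=2,3,4$.
- **(S3)** $B\to E,D_1,D_2,D_3,N$, and $M\to A,N$, and $K_4\to A,B$.
- **(S4)** $P_{1,\mathtt2}\to P_{1,\mathtt3}$, and $P_{3,\kappa(u_e)}\to P_{3,\kappa(v_e)}$ for $e=1,\dots,z$.

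The conclusion $\sigma_I$ is $P_{3,\kappa(u_0)}\to P_{3,\kappa(v_0)}$.

### 4.3 From finite relations to semigroups

Throughout this subsection, $k\in\{2,3,4\}$ and $r$ is a finite relation satisfying $\Delta_k\cup\Sigma_I$. By (S1), all attributes of level $j$ have the same number $n_j$ of values. This is our only use of (S1). Put $n=n_1$.

Call a sequence of $h$ points *free* if it takes $n^h$ values in $r$. Subsequences of a free sequence are free, so any two disjoint subsequences are independent. A sequence of $h$ points that functionally determines a free sequence of $h$ points is itself free.

**Lemma 3.**

1. *The sequence $X_0X_1X_2X_3$ is free.*
2. *If two points of a line are independent, then together they determine its third point.*

*Proof.* From $A\perp B$ and (S3) we get $A\perp E$ and $A\perp N$. The attributes $[X_0,E,A]$, $M$ and $K_4$ determine $AE$, $AN$ and $AB$, respectively. Therefore $n_{j+1}\ge n\,n_j$ for $j=1,2,3$. Together with the FD of $\Delta_k$, this gives

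$$n^k\le n^{k-2}n_2\le n_k\le\#(X_0\dots X_{k-1})\le n^k .$$

Hence $n_2=n^2$, and $X_0\dots X_{k-1}$ is free. For $k\le j\le3$, the atom $K_j\perp X_j$ yields $X_0\dots X_{j-1}\perp X_j$. This proves (1).

If $P$ and $Q$ are independent points of a line $L$, then $\#(PQL)=\#L=n^2=\#(PQ)$. Thus $PQ\to L$, and (2) follows. ∎

For distinct $i,j\in\{0,1,2,3\}$, call a point $P$ an *$(i,j)$-link* if $X_i\perp P$ holds and $X_i,X_j,P$ are, in some order, the points of a line. By Lemma 3, such a link satisfies $X_iP\to X_j$ and $X_iX_j\to P$.

Fix $t\in r$. For every $x\in r(X_i)$, the atom $X_i\perp P$ provides a tuple $s$ with $s(X_i)=x$ and $s(P)=t(P)$. The value $s(X_j)$ does not depend on the choice of $s$, and we denote it by $P^t(x)$. This defines a map $P^t:r(X_i)\to r(X_j)$. Since $X_iX_j\to P$, all $s\in r$ satisfy

$$s(P)=t(P)\iff s(X_j)=P^t(s(X_i)).\tag{$*$}$$

**Lemma 4.**

1. *If $P$ and $P'$ are $(i,j)$-links, then $P\to P'$ holds iff $P^t=(P')^t$ for all $t\in r$.*
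2. *Let $i,j,l$ be distinct, let $P$ be an $(i,j)$-link, and let $Q$ be a $(j,l)$-link. If $[P,Q,S]$ and $[X_i,X_l,S]$ are lines, then $S$ is an $(i,l)$-link and $S^t=Q^t\circ P^t$ for all $t\in r$.*

*Proof.* (1) If $P\to P'$ holds, then a tuple that defines $P^t(x)$ also defines $(P')^t(x)$. The converse follows from $(*)$.

(2) We have $X_iPQ\to X_iX_jX_l$, so $X_iPQ$ is free. In particular $P\perp Q$, and Lemma 3 gives $PQ\to S$. Since $X_i\perp PQ$, we obtain $X_i\perp S$. Thus $S$ is an $(i,l)$-link.

Given $t$ and $x\in r(X_i)$, choose $s$ with $s(X_i)=x$ and $s(PQ)=t(PQ)$. Then $s(S)=t(S)$, and three applications of $(*)$ give

$$S^t(x)=s(X_l)=Q^t(s(X_j))=Q^t(P^t(x)).\qquad∎$$

Thus composing links costs no additional IA. It remains to obtain some links to start from. The next lemma extracts six of them from the one atom $A\perp B$.

**Lemma 5.** *For $i=1,2,3$, the point $D_i$ is a $(0,i)$-link and $F_i$ is an $(i,0)$-link.*

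*Proof.* The required lines occur in Table 2, so it suffices to prove $X_0\perp D_i$ and $X_i\perp F_i$. We apply Lemma 3 repeatedly.

The lines $[X_j,X_l,G_i]$ give $X_jX_l\to G_i$ whenever $\{i,j,l\}=\{1,2,3\}$. Hence $X_1\perp G_1$, and the line $[X_1,G_1,E]$ gives $X_1X_2X_3\to E$. It follows that $X_0\perp E$. We also know that $A\perp E$. The line $[X_0,E,A]$ therefore gives both

$$X_0E\to A\qquad\text{and}\qquad AE\to X_0 .$$

The first FD and $B\to E$ imply $X_0B\to AB$. Thus $\#(X_0B)\ge\#(AB)=n\cdot\#B$, which means that $X_0\perp B$. Since $B\to D_i$, we get $X_0\perp D_i$.

The second FD implies $AX_1X_2X_3\to X_0X_1X_2X_3$, so $AX_1X_2X_3$ is free. Let $\{i,j,l\}=\{1,2,3\}$. From $A\perp X_jX_l$ we get $A\perp G_i$, and the line $[A,G_i,F_i]$ then gives $AX_jX_l\to F_i$. Since $X_i\perp AX_jX_l$, we get $X_i\perp F_i$. ∎

**Lemma 6.** *If $I$ is valid, then $r$ satisfies $\sigma_I$.*

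*Proof.* Fix $t\in r$. For $i=1,2,3$ put $d_i=D_i^t$, $f_i=F_i^t$ and $\lambda_i=f_id_i$. Each $\lambda_i$ maps $r(X_0)$ to itself.

We claim that every $P_{i,w}$ is an $(i,0)$-link with

$$P_{i,w}^t=\lambda_wf_i .$$

For $w=\varepsilon$ this is Lemma 5. Suppose that it holds for $w$ and that $(i,jw)\in J$. The indices $i,0,j$ are distinct. By Lemma 4(2), $Q_{i,jw}$ is an $(i,j)$-link with map $d_j\lambda_wf_i$. By a second application, $P_{i,jw}$ is an $(i,0)$-link with map $f_jd_j\lambda_wf_i=\lambda_{jw}f_i$. This proves the claim.

Let $\Omega\subseteq r(X_0)$ be the image of $f_3$. The first UFD of (S4) and Lemma 4(1) give $\lambda_2f_1=\lambda_3f_1$. Composing with $d_1$ yields

$$\lambda_2\lambda_1=f_3d_3\lambda_1 .$$

Every word $\kappa(s_q)$ begins with $\mathtt{21}$, so the image of $\lambda_{\kappa(s_q)}$ lies in $\Omega$. We may therefore interpret $s_q$ as the restriction of $\lambda_{\kappa(s_q)}$ to $\Omega$, an element of the finite semigroup of all maps $\Omega\to\Omega$.

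An equation $u=v$ holds under this interpretation iff $\lambda_{\kappa(u)}f_3=\lambda_{\kappa(v)}f_3$. By the claim, (S4) and Lemma 4(1), the equations $u_e=v_e$ hold for $e\ge1$. As $I$ is valid, $u_0=v_0$ holds too. Thus $P^t_{3,\kappa(u_0)}=P^t_{3,\kappa(v_0)}$. Since $t$ was arbitrary, Lemma 4(1) gives $\sigma_I$. ∎

### 4.4 From semigroups to finite relations

**Lemma 7.** *If $I$ is not valid, then some finite relation $r_I$ satisfies $\Sigma_I\cup\Delta_2\cup\Delta_3\cup\Delta_4$ and the key $X_0X_1X_2X_3\to R$, but violates $\sigma_I$. Its tuples are indexed by $V^4$ for a finite $\mathbb F_2$-space $V$, and each attribute of level $j$ is a surjective linear map $V^4\to V^j$.*

*Proof.* Take $V,\lambda_1,\lambda_2$ from Lemma 2 and put $\lambda_3=\lambda_1+\lambda_2$. Define

$$(f_1,f_2,f_3)=(\lambda_1,\mathrm{id},\mathrm{id}),\qquad(d_1,d_2,d_3)=(\mathrm{id},\lambda_2,\lambda_3).$$

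Then $f_id_i=\lambda_i$ and $\lambda_1+\lambda_2+\lambda_3=0$. The tuple indexed by $x=(x_0,x_1,x_2,x_3)\in V^4$ has the following values on the points:

$$
\begin{aligned}
X_i&=x_i, & G_i&=f_jx_j+f_lx_l\quad(\{i,j,l\}=\{1,2,3\}),\\
E&=f_1x_1+f_2x_2+f_3x_3, & A&=x_0+E,\\
D_i&=x_i+d_ix_0, & F_i&=x_0+f_ix_i,\\
Q_{i,jw}&=x_j+d_j\lambda_wf_ix_i,\qquad & P_{i,w}&=x_0+\lambda_wf_ix_i .
\end{aligned}
$$

Its remaining values are

$$
\begin{gathered}
[P,Q,S]=(P,Q),\qquad K_j=(x_0,\dots,x_{j-1}),\\
N=(D_1,D_2),\qquad M=(A,D_1,D_2),\qquad B=(D_1,D_2,D_3).
\end{gathered}
$$

We check the dependencies in turn.

*The sets $\Delta_k$, the key, and (S3).* Because the $\lambda_i$ sum to zero,

$$E=f_1D_1+f_2D_2+f_3D_3 .$$

Thus $B\to E$. From $(A,B)$ we recover first $x_0=A+E$ and then $x_i=D_i+d_ix_0$. Hence $x\mapsto(A,B)$ is a bijection $V^4\to V\times V^3$, and $A\perp B$ holds. The other dependencies in this group are immediate.

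*(S2).* We must show that the third point of each line is a function of the first two. This is clear when the first two are among $X_0,\dots,X_3$. For the other lines,

$$
\begin{gathered}
E=f_1X_1+G_1,\qquad A=X_0+E,\qquad F_i=A+G_i,\\
Q_{i,jw}=d_jP_{i,w}+D_j,\qquad P_{i,jw}=f_jQ_{i,jw}+F_j .
\end{gathered}
$$

*(S1).* Every point contains some variable with coefficient $\mathrm{id}$, so it maps onto $V$. In each line, one of the first two points contains, with coefficient $\mathrm{id}$, a variable that is absent from the other. This variable is $x_1$ for $[X_1,G_1,E]$ and $x_j$ for $[P_{i,w},D_j,Q_{i,jw}]$. It is $x_0$ for $[X_0,E,A]$, $[A,G_i,F_i]$ and $[Q_{i,jw},F_j,P_{i,jw}]$. The other lines begin with two coordinates. Hence every line maps onto $V^2$. The maps $K_j$ are surjective, and so are $N$, $M$ and $B$ by the bijection above. Thus all attributes of level $j$ have the value set $V^j$.

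*(S4).* Since $\lambda_1\lambda_1=0$, we have $\lambda_3f_1=\lambda_2f_1$. So the columns $P_{1,\mathtt2}$ and $P_{1,\mathtt3}$ are equal. By Lemma 2, so are $P_{3,\kappa(u_e)}$ and $P_{3,\kappa(v_e)}$ for $e\ge1$.

Finally, choose $y\in V$ with $\lambda_{\kappa(u_0)}y\neq\lambda_{\kappa(v_0)}y$. The tuples indexed by $0$ and $(\lambda_{\kappa(u_0)}y,0,0,y)$ agree on $P_{3,\kappa(u_0)}$ and differ on $P_{3,\kappa(v_0)}$. Hence $\sigma_I$ fails. ∎

### 4.5 Undecidability

**Theorem 8.** *Fix $k\in\{2,3,4\}$. Given a set $\Sigma$ of UFDs and UINDs and a UFD $\sigma$, it is undecidable whether $\Delta_k\cup\Sigma\models_{\rm fin}\sigma$. For $k=4$ this remains true if the FD of $\Delta_4$ is replaced by the key $X_0X_1X_2X_3\to R$.*

*Proof.* By Lemmas 6 and 7, $I$ is valid iff $\Delta_k\cup\Sigma_I\models_{\rm fin}\sigma_I$. The same equivalence holds with the key, since the key implies the FD of $\Delta_4$ and holds in $r_I$. Now apply Theorem 1. ∎

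Combining this with the polynomial-time algorithms of [3] and [7, Section 8] gives a complete classification by the number of premises.

**Corollary 9.** *Let $p,q\in\{0,1,2,\dots,\infty\}$. Consider finite implication of a UFD or UIND by sets consisting of UFDs, UINDs, at most $p$ further FDs and at most $q$ IAs. This problem is decidable in polynomial time if $p=0$ or $q=0$, and is undecidable otherwise.*

Finite counterexamples can be enumerated, so we also obtain the following.

**Corollary 10.** *None of the problems in Theorem 8 has a sound and complete recursively enumerable axiomatization. For none of them is the size of a smallest finite counterexample bounded by a computable function of the input.*

In particular, no effective family of generalized cycle rules can be complete.

The theorem also carries over to probability distributions with finite support. There an FD is evaluated on the support, and a *unary marginal identity* $C\approx C'$ says that $C$ and $C'$ have the same distribution. Hirvonen [9] proved that implication for FDs and unary marginal identities is decidable in polynomial time.

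**Corollary 11.** *Over distributions with finite support, it is undecidable whether a UFD follows from UFDs, unary marginal identities, one 4-ary FD, and the probabilistic independence of one pair of variables.*

*Proof.* Read $\subseteq$ as $\approx$ and $\perp$ as probabilistic independence in $\Delta_4\cup\Sigma_I$. The support of any model satisfies the relational dependencies, so Lemma 6 applies. Conversely, give $r_I$ the uniform distribution. Surjective linear maps preserve uniformity, so each attribute of level $j$ is uniform on $V^j$, and $(A,B)$ is uniform on $V\times V^3$. ∎

## 5. Arbitrary Fixed Sets of Dependencies

The particular form of the sets $\Delta_k$ matters little. In this section, $\Gamma$ is a fixed set of dependencies over a fixed finite attribute set $U$. The input schema contains $U$ and may contain further attributes.

**Theorem 12.** *In each of the following cases it is undecidable whether $\Gamma\cup\Sigma\models_{\rm fin}\sigma$, given $\Sigma$ and a UFD $\sigma$.*

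1. *$\Gamma$ is a set of FDs that is not equivalent to a set of UFDs, and $\Sigma$ consists of UFDs, UINDs and three UIAs.*
2. *$\Gamma$ is a set of IAs that is not equivalent to a set of FDs of the form $\emptyset\to C$, and $\Sigma$ consists of UFDs, UINDs and one 4-ary FD.*

*Proof.* We may assume that $U$ is disjoint from the schema of Section 4.

(1) Suppose that the $\Gamma$-closed subsets of $U$ were closed under binary unions. Then $Y^+=\emptyset^+\cup\bigcup_{C\in Y}C^+$ for all $Y$, and $\Gamma$ would be equivalent to a set of UFDs. So there are closed sets $Y,Z$ whose union is not closed. In $\Delta_2\cup\Sigma_I$, replace $X_0X_1\to K_2$ by

$$X_0\to C\ \ (C\in Y),\qquad X_1\to C\ \ (C\in Z),\qquad C\to K_2\ \ (C\in U\setminus YZ).$$

Together with $\Gamma$, these UFDs imply the removed FD. Thus $\sigma_I$ is finitely implied if $I$ is valid.

If $I$ is not valid, extend $r_I$ by a constant on $Y\cap Z$, by $x_0$ on $Y\setminus Z$, by $x_1$ on $Z\setminus Y$, and by $(x_0,x_1)$ on the rest of $U$. The new UFDs hold. Within $U$, any two tuples agree exactly on $Y\cap Z$, $Y$, $Z$ or $U$. These sets are all closed, so $\Gamma$ holds.

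(2) Let $U_0$ be the union of the sets $Y\cap Z$ over all $Y\perp Z\in\Gamma$. Then $\Gamma\models\emptyset\to U_0$. If every atom of $\Gamma$ had a side contained in $U_0$, then $\Gamma$ would be equivalent to this FD. So some $Y\perp Z\in\Gamma$ has attributes $A'\in Y\setminus U_0$ and $B'\in Z\setminus U_0$, which are necessarily distinct.

In $\Delta_4\cup\Sigma_I$, replace $A\perp B$ by $A'\to A$ and $B'\to B$. Together with $\Gamma$, these imply the removed IA. If $I$ is not valid, extend $r_I$ by copying $A$ to $A'$ and $B$ to $B'$, and by a constant on the rest of $U$. No atom of $\Gamma$ has $A'$ or $B'$ on both sides, and $A'\perp B'$ holds. Hence $\Gamma$ holds. ∎

## 6. Undecidability under the Condition for Non-Interaction

Call a set of FDs and IAs *split-free* if, for each of its atoms $Y\perp Z$, the closures $Y^+$ and $Z^+$ under its FDs are disjoint, and none of its FDs has a left-hand side that meets both closures.

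Such sets meet the criterion for non-interaction in [7, Section 7]. By the theorem proved there, an FD follows from a split-free set over unrestricted relations iff it follows from the FDs alone. Over finite relations the situation is very different. We replace the UINDs of our reduction by keys and IAs, using the counting argument of [6].

**Theorem 13.** *Finite implication of a UFD by a split-free set of FDs and IAs is undecidable. This holds even if all IAs are unary and all FDs have at most two attributes on the left.*

*Proof.* Extend $R$ to a schema $R^*$ by attributes $T_1,T_2,T_3$ and, for each $C\in R$ of level $j\le3$, by two attributes $C',C''$. In $\Delta_2\cup\Sigma_I$, replace (S1) by the dependencies

$$C\perp C',\qquad T_jC'\to R^*,\qquad T_j\perp C'',\qquad CC''\to R^*\tag{$**$}$$

for all such $C$. Call the resulting set $\Theta_I$.

In a finite model $r$ of $\Theta_I$ we have

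$$\#C\cdot\#C'\le|r|\le\#T_j\cdot\#C',\qquad \#T_j\cdot\#C''\le|r|\le\#C\cdot\#C''.$$

So $\#C=\#T_j$. Section 4.3 used (S1) only to equate column sizes within a level. Therefore $\Theta_I\models_{\rm fin}\sigma_I$ if $I$ is valid.

If $I$ is not valid, extend $r_I$ by $T_j=(x_0,\dots,x_{j-1})$. For $C$ of level $j$, the kernels of $C$ and $T_j$ have the same dimension. They therefore have a common complement $W$ in $V^4$. It can be built one vector at a time, since a vector space is never the union of two proper subspaces. Give both $C'$ and $C''$ the value $x+W$. Then $(C,C')$ and $(T_j,C')$ are bijections from $V^4$ to $V^j\times(V^4/W)$. Hence $(**)$ holds, while $\sigma_I$ still fails.

It remains to check that $\Theta_I$ is split-free. The closure of an attribute of $R$ stays within $R$, and every new attribute is its own closure. The only left-hand sides with two attributes are $X_0X_1$, the sets $T_jC'$, and the sets $CC''$.

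- For the three atoms of $\Delta_2$, the pairs of closures are $(A,\ BED_1D_2D_3N)$, $(K_2X_0X_1,\ X_2)$ and $(K_3K_2X_0X_1X_2,\ X_3)$. Each pair is disjoint and lies within $R$. The only binary left-hand side within $R$ is $X_0X_1$, which meets at most one member of each pair.
- For $C\perp C'$, the closures are $C^+\subseteq R$ and $\{C'\}$. The only left-hand side containing $C'$ is $T_jC'$, which does not meet $R$.
- For $T_j\perp C''$, the closures are $\{T_j\}$ and $\{C''\}$. No left-hand side contains both attributes.

Theorem 1 now gives the result. ∎

In particular, this settles the finite case of the decidability question for FDs and UIAs raised in [7]. Without the restriction to split-free sets, a negative answer is already suggested by the constructions in [10, 11, 12]. Theorem 13 shows that undecidability persists where the unrestricted problem is plain FD implication.

## 7. Complexity Results

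We finally show that Theorem 8 depends both on finiteness and on the UINDs. We use the following special case of a separation theorem from [3], which is restated in [7, Section 6.1].

**Theorem 14** ([3]). *Let $\Theta$ be a set of FDs and IAs, and let $\Lambda$ be a set of UINDs. Let $Y$ be the least attribute set such that*

1. *$C\in Y$ whenever $\Theta\cup\{\emptyset\to Y\}\models\emptyset\to C$, and*
2. *$C\in Y$ whenever $C\subseteq C'$ is in $\Lambda$ and $C'\in Y$.*

*Then for every FD $\sigma$, we have $\Theta\cup\Lambda\models\sigma$ iff $\Theta\cup\{\emptyset\to Y\}\models\sigma$.*

**Theorem 15.** *For every fixed finite set $\Delta$ of FDs and IAs, the following problems are decidable in polynomial time, where $\sigma$ is a UFD:*

1. *whether $\Delta\cup\Sigma\models_{\rm fin}\sigma$, for a set $\Sigma$ of UFDs;*
2. *whether $\Delta\cup\Sigma\models\sigma$, for a set $\Sigma$ of UFDs and UINDs.*

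*Proof.* Suppose first that $\Sigma$ contains only UFDs. Let $U$ be the set of attributes in $\Delta\cup\{\sigma\}$, and let $\Sigma_U$ be the set of UFDs over $U$ that $\Sigma$ implies. It is computable in polynomial time. We claim that replacing $\Sigma$ by $\Sigma_U$ changes neither finite nor unrestricted implication of $\sigma$.

One direction is clear. For the other, let a relation over $U$ satisfy $\Delta\cup\Sigma_U$ and violate $\sigma$. Extend each tuple $t$ by $t(C)=t(C^+\cap U)$ for $C\notin U$, with closures taken under $\Sigma$. For every attribute $C$, two tuples now agree on $C$ iff they agree on $C^+\cap U$; for $C\in U$ this follows from $\Sigma_U$. Each $C\to C'\in\Sigma$ therefore holds, because $(C')^+\subseteq C^+$. Each $\emptyset\to C\in\Sigma$ holds, because $\Sigma_U$ makes $C^+\cap U$ constant. This proves the claim.

The set $U$ has at most two attributes that do not occur in $\Delta$. Up to renaming these, there are only finitely many pairs $(\Sigma_U,\sigma)$, and their answers form a finite table depending only on $\Delta$. This proves (1), and also (2) in the absence of UINDs.

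With UINDs, compute the set $Y$ of Theorem 14 by polynomially many calls to the algorithm just described. One further call decides $\sigma$. ∎

The proof gives an algorithm for each $\Delta$, but does not compute that algorithm from $\Delta$. It also covers the key version of $\Delta_4$, since the key is equivalent to $X_0X_1X_2X_3\to K_4$ together with the UFDs $K_4\to C$ for $C\in R$.

## 8. Conclusion and Outlook

The polynomial-time results of [3] and [7] cannot be combined over finite relations. One composite key and one unary independence atom make the common unary core of the two classes undecidable. These numbers are optimal, since removing either premise returns the problem to one of the tractable classes. With three atoms the arity of the FD drops to two, which is also optimal.

We have not determined the full trade-off between the arity of the single FD and the number of atoms. Three cases remain open: a ternary FD with one IA, a binary FD with two IAs, and a binary FD with one IA. In addition, the FDs of $\Delta_2$ and $\Delta_3$ are not keys of our counterexamples. It would be interesting to know whether the class of [7] stays decidable when one two-attribute key of the whole relation is added.
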